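# Allocating Scarce Resources using Waiting-Time Points: Guarantees without Types or Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an authority loses by allocating resources with a scoring rule instead of an arbitrary dynamic policy. Recipients of arbitrary types join a waitlist as a Poisson process and abandon it at exponential rates of at most $q$. Resources are allocated or discarded on arrival. Match rewards lie in $[0,1]$ and may be used in the score. We study the priority rule that adds capped linear waiting-time points to the reward and requires a minimum score. For every fixed sequence of resources, its expected reward is within $\sqrt{q\tau}$ per match of any clairvoyant allocation whose matched recipients wait at most $\tau$. The rule depends only on $q$ and $\tau$, and for small $q\tau$ no online policy improves the bound by more than a constant factor.

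We then compare mechanisms in Poisson markets of size $n$ with a common abandonment rate, four recipients per resource, and at most $d$ resource types, where $2\le d\le n/64$. Relative to the fluid optimum, the waiting-time rule loses at most $\sqrt{d/n}$ per resource. Every online policy loses at least $0.7\sqrt{d/n}$ in the worst case, even if it knows the market. If scores depend on the reward alone, the best worst-case loss is $\Theta(\log d/\log n)$ for weighted lotteries and at least $1/8$ for priority. We also prove that the fluid equilibrium of a weighted lottery is unique, as conjectured by Gilmour, Jaillet, and Trichakis.

## 1. Introduction

Donated organs and public housing are commonly assigned by formula. When a resource becomes available, each waiting recipient is given a score based on a few published properties. A *priority mechanism* then selects the highest score, while a *lottery mechanism* draws a recipient with probability proportional to the score. Participants can understand and audit such systems.

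This transparency appears to have a price. A score concerns one recipient and one resource, but the merit of a match depends on the entire market: a recipient who suits today's resource may be the only good match for tomorrow's. An unrestricted policy can inspect the whole list and forecast arrivals. A score does neither.

Gilmour, Jaillet, and Trichakis (n.d.), henceforth GJT, study the choice of a scoring rule in a fluid model with finitely many types. They assume that no recipient queue is ever depleted, which removes this difficulty from the priority mechanism. The assumption becomes less tenable as types are refined, and GJT also observe that a rule designed for types can fail on individuals.

Our question is whether a simple scoring rule can compete with every dynamic policy when individuals arrive at random and queues can run out. We show that, in the worst-case senses made precise below, two properties suffice: the reward of the match and the capped waiting time of the recipient.

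### 1.1. Contributions

Section 2 introduces a stochastic model with arbitrary type spaces. Throughout, recipients arrive as a Poisson process and have exponential patience, and the authority may use the bounded reward in its score.

Section 3 contains the main result. For any sequence of resources fixed in advance, the waiting-time rule loses at most $\sqrt{q\tau}$ per match against clairvoyant allocations with waits of at most $\tau$ (Theorem 1). The bound involves no count of types, dimension, or smoothness. Its order is optimal among online policies as $q\tau\to0$ (Theorem 2). For Poisson resources we also obtain guarantees against the unrestricted fluid optimum (Theorem 3).

Section 4 treats lotteries. We prove the uniqueness conjecture of GJT. For Poisson resources and scores with bounded ratios, we then bound the discrepancy between their fluid model and the allocation of individuals (Theorem 4).

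Section 5 shows that waiting-time priority, lotteries on reward, and priority on reward have three different orders of worst-case loss (Theorem 5). Section 6 shows how the shape of the waiting-time points determines a trade-off between reward and equal access (Theorem 6).

### 1.2. Related Literature

The closest work on our rule is by Ding, McCormick, and Nagarajan (2021), who study the sum of a matching score and a waiting score. In a fluid model with finitely many types, they describe the steady state through a network flow problem and design scores that balance efficiency and fairness. Theorem 6 is a counterpart for the stochastic system, with arbitrary types and an explicit error. Bertsimas, Farias, and Trichakis (2013) give a data-driven heuristic for fitting scores.

It is well known that congestion can act as a price. Ashlagi, Leshno, Qian, and Saberi (2022) bound the loss from fluctuating waiting times when agents choose among lists. Neely (2013) controls networks using delays, and Neely (2010) competes with limited-lookahead benchmarks under arbitrary arrivals. Nazari and Stolyar (2019) and Kanoria and Qian (2024) use queue lengths in place of known arrival rates, and Aveklouris, DeValve, and Ward (2021) give a periodic matching policy that needs no rates under abandonment. These analyses rest on finitely many queues, whereas in Theorem 1 no two recipients or resources need be alike. Chen, Kanoria, Kumar, and Zhang (2023) allow continuous types, with a policy that repeatedly simulates demand and solves a matching problem.

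Another line seeks constant-factor guarantees in markets of any thickness (Aouad & Saritaç, 2022; AmaniHamedani, Aouad, Pollner, & Saberi, 2024). Arnosti, Niazadeh, Nuti, and Simon (2026) attain the optimal competitive ratio with static priorities computed from the instance. Our guarantees are complementary: they are additive, vanish as the market thickens, and require no type distribution.

Our proofs borrow the descending-price view of Kleinberg, Waggoner, and Weyl (2016) and a backward supremum in the style of Loynes (1962). The uniqueness proof is the relative-entropy argument familiar from matrix scaling (Csiszár, 1975). Lemma 3 is an instance of the integral fluctuation theorem (Seifert, 2005).

## 2. Allocating Individuals with a Scoring Rule

### 2.1. Stochastic Model

Recipient and resource types lie in standard Borel spaces $\mathcal A$ and $\mathcal B$, and all functions of types are measurable. Matching $a\in\mathcal A$ with $b\in\mathcal B$ earns $R(a,b)$.

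**Assumption 1** (Usable Rewards). *Rewards lie in $[0,1]$, and the authority may use $R(a,b)$ in the score of the pair.*

Recipients arrive as a Poisson process on $\mathbb R\times\mathcal A$ with intensity $dt\,\lambda(da)$ and finite total rate $|\lambda|$. A type $a$ recipient abandons after an independent exponential time with rate $q_a\in[q_{\min},q]$, where $q_{\min}>0$.

Each resource is allocated or discarded on arrival. We consider two arrival models:

- A *fixed sequence* is a finite list of times and types $(t_k,b_k)$, chosen independently of the recipients. Simultaneous resources are handled one after another.
- *Poisson resources* arrive independently of the recipients with intensity $dt\,\mu(db)$ and finite total rate $|\mu|$.

Unless a horizon is given, Poisson resources arrive on all of $\mathbb R$. Abandonment alone empties the list at arbitrarily early times, so each of our mechanisms has a well-defined stationary, regenerative version.

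An *online policy* is any possibly randomized policy that does not see future arrivals or abandonments.

### 2.2. Benchmarks

A *hindsight matching* is a set of disjoint recipient-resource pairs, chosen with full knowledge of all arrivals, in which each recipient arrives no later than its resource. The difference between the arrival times is the *wait* $w$ of the pair. We let this benchmark ignore abandonment.

For Poisson resources we also use a fluid benchmark.

**Definition 1** (Plan). *A plan is a bounded function $y\ge0$ on $\mathcal A\times\mathcal B$ such that, almost everywhere,*
$$x_a(y):=\int y(a,b)\,\mu(db)\le1,\qquad \int y(a,b)\,\lambda(da)\le1 .$$
*It is complete if the second inequality is an equality. Its reward and granularity are*
$$r(y)=\iint Ry\,d\lambda\,d\mu,\qquad \Gamma(y)=\int \operatorname*{ess\,sup}_b\, y(a,b)\,\lambda(da).$$

A plan makes matches at rate $y\,d\lambda\,d\mu$. A type $a$ recipient is served with probability $x_a(y)$ and is left unserved with probability $z_a(y):=1-x_a(y)$.

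Any policy matches at rate at most $q_a^{-1}d\lambda\,d\mu$, since a matched recipient must still be present. Thus $r^*:=\sup_y r(y)$ bounds the long-run reward rate of every policy, including clairvoyant ones. We write $\bar y$ for the plan formed by the stationary matching rates of the mechanism under discussion.

### 2.3. Scoring on Reward Alone

Under Assumption 1, the score $R(a,b)$ is optimal in the priority model of GJT. This is no longer true when queues can be depleted, even if resources are scarce overall.

**Example 1.** Special recipients arrive at rate $n/2$ and ordinary recipients at rate $7n/2$, all with $q_a=1$. High and low resources each arrive at rate $n/2$. They earn $1$ and $1/2$, respectively, with a special recipient, and $0$ with an ordinary one. Then $r^*=n/2$. Priority on reward divides the special recipients equally between the two resource types. It therefore earns at most $3n/8$, however large $n$ is.

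## 3. Priority Allocation

In Example 1, special recipients take low resources too readily. Waiting-time points correct this by making newcomers competitive only for their best matches.

**Definition 2** (Waiting-Time Rule). *A points curve of slope $c>0$ is a nondecreasing, $c$-Lipschitz function $g$ with $g(0)=0$. A type $a$ recipient who has waited $w$ has score*
$$R(a,b)+g(w)$$
*for a type $b$ resource. The resource goes to the top scorer if that score is at least $1$, and is otherwise discarded. Ties favor the longest wait. The capped rule uses $g(w)=\min(cw,1)$.*

The capped rule is linear in two properties. Its minimum score has no effect whenever someone on the list has waited at least $1/c$.

### 3.1. Arbitrary Resource Sequences

**Theorem 1** (Guarantee against Hindsight). *Let $\mathrm{ALG}$ be the total reward of the capped rule with slope $c$, and let $M$ range over hindsight matchings.*

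*(a) For every fixed resource sequence and every $\tau>0$,*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \mathbb E\Big[\sup_{M:\ \text{all waits}\,\le\,\tau}\ \sum_{M}\Big(R-c\tau-\frac{q}{4c}\Big)\Big].$$
*For $c=\frac12\sqrt{q/\tau}$, the deduction is $\sqrt{q\tau}$ per match.*

*(b) For Poisson resources on a finite horizon $[0,h]$, the waits need not be bounded:*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \mathbb E\Big[\sup_{M}\ \sum_{M}\Big(R-cw-\frac{q}{4c}\Big)\Big].$$

The proof, in Appendix A, relies on the equity principle that Young (1994) calls consistency: a recipient who does not win a resource has no effect on who does. Regard $1-g(w)$ as an asking price that falls while the recipient waits. By consistency, the recipient cannot influence the competition it faces before it wins. We show that the price it obtains dominates, level by level, the best offer available by looking *backward* in time. These backward offers form a feasible dual solution for the hindsight problem once time is shifted or reversed.

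No more elaborate policy has a guarantee of better order.

**Theorem 2** (Optimality of the Square Root). *There is $\theta_0>0$ such that, whenever $q\tau\le\theta_0$, some market with a single recipient type has the following property. For every online policy there is a fixed resource sequence on which its expected reward is less than*
$$\mathbb E\Big[\sup_{M:\ \text{all waits}\,\le\,\tau}\ \sum_M\Big(R-\frac{\sqrt{q\tau}}{60}\Big)\Big].$$

Appendix B gives the construction.

### 3.2. Poisson Resources

**Theorem 3** (Guarantee against the Fluid Optimum). *With Poisson resources, the capped rule with slope $c$ satisfies, for every plan $y$,*
$$r(\bar y)\ \ge\ r(y)-c\,\Gamma(y)-\frac{q|\mu|}{4c}.\tag{1}$$
*Consequently:*

*(a) If there are at most $d$ resource types and $c=\frac12\sqrt{q|\mu|/d}$, then $r^*-r(\bar y)\le\sqrt{dq|\mu|}$.*

*(b) Fix any market, multiply $\lambda$ and $\mu$ by $n$, and take $c=\sqrt n$. Then the reward rate divided by $n$ converges to the value $r^*$ of the original market.*

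The proof is in Appendix A. Part (b) gives a single sequence of scoring rules that is asymptotically optimal in every Poisson market of our model.

## 4. Lottery Allocation

In this section resources are Poisson. When the list is $S$, a type $b$ resource goes to $a\in S$ with probability $s(a,b)/\sigma_b(S)$, where $\sigma_b(S)=\sum_{a\in S}s(a,b)$. It is discarded only if $S$ is empty. Scores do not depend on waiting time.

### 4.1. The Fluid Equilibrium

**Definition 3** (Fluid Equilibrium). *A plan $y$ is a fluid equilibrium if*
$$y(a,b)=\frac{s(a,b)\,z_a(y)}{q_a\,\sigma_b},\qquad \sigma_b=\int\frac{s(a,b)\,z_a(y)}{q_a}\,\lambda(da)>0.$$

With finitely many types, this is Equation (29) of GJT, with allocation fractions $\lambda_iy_{ij}$ and nonnegative queue lengths $\lambda_iz_i/q_i$. They prove existence under their scarcity assumption and conjecture uniqueness from numerical evidence.

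**Proposition 1** (Uniqueness). *With finitely many types and nonnegative scores, there is at most one fluid equilibrium. With arbitrary types, scores in $[1,\bar s]$, and $|\lambda|>|\mu|$, there is exactly one up to null sets, denoted $y^*$.*

### 4.2. Allocating Individuals

The lottery implicitly maximizes an entropy-regularized objective,
$$H(y)=\iint y\log\frac sy\,d\lambda\,d\mu+\int z_a(y)\log\frac{q_a}{z_a(y)}\,\lambda(da).$$

**Theorem 4** (What a Lottery Optimizes). *Suppose scores lie in $[1,\bar s]$ and $|\lambda|\ge|\mu|+q$. Let $S$ be the stationary list and put*
$$\Delta=\mathbb E\log\Big(1+\frac{\bar s}{\max(|S|,1)}\Big).$$
*Then $y^*$ maximizes $H$ over complete plans, and the stochastic lottery satisfies*
$$H(\bar y)\ge H(y^*)-|\mu|\Delta,\qquad \frac1{|\mu|}\iint|\bar y-y^*|\,d\lambda\,d\mu\le2\sqrt\Delta .$$
*If $q_a\equiv1$, $|\mu|=n$, and $|\lambda|=4n$, then $\Delta\le\log(1+\bar s/n)$.*

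Both results are proved in Appendix C. The bound depends only on the total length of the list and the range of scores. The fluid equation can therefore be accurate even when every recipient has a different type.

## 5. Comparing the Mechanisms

Let $\mathcal M(n,d)$ be the class of markets with Poisson resources of at most $d$ types, $|\mu|=n$, $|\lambda|=4n$, and $q_a\equiv1$. Recipient types and rewards are arbitrary. The *loss* of a policy is $r^*$ minus its long-run reward rate, divided by $n$.

**Problem 1** (Design without a Forecast). *Given only $n$ and $d$, choose a scoring rule that minimizes the worst-case loss over $\mathcal M(n,d)$.*

**Theorem 5** (Three Orders of Loss). *Let $2\le d\le n/64$.*

*(a) The capped rule with $c=\frac12\sqrt{n/d}$ has loss at most $\sqrt{d/n}$ throughout $\mathcal M(n,d)$. If its minimum score is removed, the loss is at most $\sqrt{d/n}+e^{-n/13}$.*

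*(b) In some market of $\mathcal M(n,d)$, every online policy has loss at least $0.7\sqrt{d/n}$.*

*(c) The lottery with scores $n^{R(a,b)}$ has loss at most $\log(22d)/\log n$ throughout $\mathcal M(n,d)$. Every lottery whose score is a fixed positive function of the reward has worst-case loss at least $\log d/(16\log(8n))$.*

*(d) Every priority rule whose score is a fixed function of the reward, with ties favoring the longest wait, has worst-case loss at least $1/8$. This holds with or without a minimum score.*

The proof is in Appendix D. By (a) and (b), abandoning scoring rules and learning the entire market can improve on the waiting-time rule's worst-case loss by at most 30%.

Parts (c) and (d) show that randomization can also serve efficiency. In a lottery, a type that is in demand has a short queue and so holds few tickets, which protects it from mediocre matches. Priority on reward offers no such protection.

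## 6. Ex-Post Fairness in Allocations

An authority may also care how evenly the probabilities $x_a$ are spread. Every points curve expresses a preference of this kind, given by the concave functions
$$U_a(x)=\int_0^x\Big[g\Big(\frac{\log(1/\xi)}{q_a}\Big)-1\Big]d\xi .$$

**Theorem 6** (What Waiting-Time Points Optimize). *With Poisson resources and any points curve of slope $c$, every plan $y$ satisfies*
$$r(\bar y)+\int U_a(x_a(\bar y))\,d\lambda\ \ge\ r(y)+\int U_a(x_a(y))\,d\lambda-c\,\Gamma(y).$$

For example, uncapped linear points give $U_a(x)=(c/q_a)(x-x\log x)-x$, an entropy of access. The authority can also start from an objective and derive the curve.

**Corollary 1.** *Suppose resources are Poisson and $q_a\equiv q$. Let $F$ be concave and twice differentiable on $[0,1]$, with $F(0)=0$, $0\le F'\le B$, and $|F''|\le c/q$. Use*
$$g(w)=\min\{cw,\ 1+F'(e^{-qw})\}.$$
*Then the objective $r(y)+\int F(x_a(y))\,d\lambda$ of any plan $y$ exceeds that of $\bar y$ by at most $c\,\Gamma(y)+q|\mu|(1+B)^2/(2c)$.*

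Both results are proved in Appendix A. The curve is the same for every recipient and does not depend on the composition of the population.

## 7. Discussion and Conclusions

We have shown that reward plus capped waiting time has a worst-case loss of the same order as the best online policy. This holds against short-wait hindsight matchings for arbitrary resource sequences, and against the fluid optimum in $\mathcal M(n,d)$. In both cases the authority chooses a single number.

The results have limits. They need the reward to be a permitted property, so they do not solve the NP-hard problem of GJT in which it is not. The bounds say little in thin markets, where good matches require waits comparable to a recipient's patience. Recipients do not act strategically or change type. Finally, the lower bounds in Theorem 5(c) and (d) concern scores based on reward alone, and do not apply to type-specific scores tuned to known arrival rates.

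## A. Guarantees for Priority Allocation

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ with intensity $\nu$ and a nonnegative or integrable function $f$,
$$\mathbb E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\mathbb E f(\omega,\Pi\cup\{\omega\})\,\nu(d\omega).$$

Put $p(w)=1-g(w)$, with limit $p(\infty)$. Let $v_k$ be the amount by which the top score for resource $k$ exceeds $1$, with $v_k=0$ if no score exceeds $1$. If resource $k$ goes to a recipient who has waited $w$, its reward is
$$v_k+p(w).\tag{2}$$

Given a realization, add a *test recipient* of type $a$ who arrives at time $t$ and never abandons. Let $T(a,t)$ be its wait until it wins a resource, or $\infty$ if it never does. Define
$$u(a,t)=p(T(a,t)),\qquad m(a,t)=\sup_{k:\,t_k\le t}\big[R(a,b_k)-v_k-c(t-t_k)\big].$$
The $v_k$ always refer to the realization without the test recipient. Note that $m\le1$.

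**Lemma 1** (Looking Backward). *Let $p(\infty)<\ell<1$ and choose $w_\ell$ with $p(w_\ell)=\ell$. In every realization,*
$$m(a,t+w_\ell)>\ell\quad\Longrightarrow\quad u(a,t)\ge\ell .$$

*Proof.* The hypothesis provides $k$ with $t_k\le t+w_\ell$ and
$$R(a,b_k)-v_k>\ell+c(t+w_\ell-t_k).$$
If $t_k\le t$, the right side is at least $\ell+cw_\ell\ge p(0)=1$, which is impossible. Hence $t<t_k\le t+w_\ell$. By the Lipschitz property, the right side is at least $p(t_k-t)$. The test recipient's score for resource $k$ therefore exceeds $1+v_k$.

Until the test recipient wins, every resource is treated exactly as it would be without that recipient. So it either wins before resource $k$, or beats all competitors and the minimum score at resource $k$. Thus $T(a,t)\le w_\ell$, and $u(a,t)\ge\ell$. □

For the capped rule, set $\kappa=q/(4c)$. If $u>0$, then $T=(1-u)/c$, so $ue^{-q_aT}\ge u-(q/c)u(1-u)\ge u-\kappa$. Therefore
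$$ue^{-q_aT}\ge(u-\kappa)_+ .\tag{3}$$
For any curve, we interpret $ue^{-q_aT}$ as zero when $T=\infty$.

*Proof of Theorem 1.* Fix the resource sequence. An added recipient with exponential patience is matched, after waiting $T$, with conditional probability $e^{-q_aT}$. By (2) and the Mecke formula,
$$\mathbb E[\mathrm{ALG}]=\mathbb E\sum_kv_k+\iint\mathbb E\big[u(a,t)e^{-q_aT(a,t)}\big]\,dt\,\lambda(da).$$
Lemma 1 and translation invariance of Lebesgue measure give, in every realization,
$$\begin{aligned}
\int(u(a,t)-\kappa)_+\,dt&=\int_\kappa^\infty\mathrm{Leb}\{t:u(a,t)\ge\ell\}\,d\ell\\
&\ge\int_\kappa^\infty\mathrm{Leb}\{t:m(a,t)>\ell\}\,d\ell=\int(m(a,t)-\kappa)_+\,dt .
\end{aligned}$$
Together with (3), this yields
$$\mathbb E[\mathrm{ALG}]\ \ge\ \mathbb E\Big[\sum_kv_k+\iint(m(a,t)-\kappa)_+\,dt\,\lambda(da)\Big].\tag{4}$$

Now draw an independent copy $\Pi'$ of the recipient process and evaluate the benchmark on $\Pi'$. This does not change its expectation, and $\Pi'$ is independent of $v$ and $m$.

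For (a), suppose $(a,t)\in\Pi'$ is paired with resource $k$, where $t\le t_k\le t+\tau$. By the definition of $m$,
$$R(a,b_k)-c\tau-\kappa\le v_k+(m(a,t+\tau)-\kappa)_+ .$$
Both terms on the right are nonnegative. Hence the value of any matching is at most
$$\sum_kv_k+\sum_{(a,t)\in\Pi'}(m(a,t+\tau)-\kappa)_+ .$$
The expectation of this quantity is the right side of (4).

For (b), average (4) over the resources. Call a matching *backward* if each resource arrives no later than its recipient. A backward pair satisfies
$$R(a,b_k)-c(t-t_k)-\kappa\le v_k+(m(a,t)-\kappa)_+ .$$
By the same summation, $\mathbb E[\mathrm{ALG}]$ is at least the expected supremum of the total left side over backward matchings on $\Pi'$. The reflection $t\mapsto h-t$ preserves the joint law of $\Pi'$ and the resources. It exchanges backward matchings with hindsight matchings and preserves time differences, which proves (b). □

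We next consider the stationary system. Let $\bar v_b$ be the stationary mean of the value $v$ that a type $b$ resource would receive. This is bounded, because $v$ is at most $c$ times the total wait of those present. Poisson arrivals see time averages, so (2) and the Mecke formula give
$$r(\bar y)=\int\bar v_b\,d\mu+\int\mathbb E[ue^{-q_aT}]\,d\lambda,\qquad x_a(\bar y)=\mathbb E[e^{-q_aT}],\tag{5}$$
where $u=u(a,0)$ and $T=T(a,0)$.

**Lemma 2.** *For any points curve of slope $c$ and any plan $y$,*
$$\int\bar v_b\,d\mu+\int_{\{a:\,x_a(y)>0\}}x_a(y)\,\mathbb E[u(a,0)]\,d\lambda\ \ge\ r(y)-c\,\Gamma(y).$$

*Proof.* By Lemma 1 and stationarity, $\mathbb P(u(a,0)\ge\ell)\ge\mathbb P(m(a,0)>\ell)$ for $p(\infty)<\ell<1$. For other $\ell$ this inequality is trivial. Hence $\mathbb Eu(a,0)\ge\mathbb Em(a,0)$.

Fix $a$ with $x=x_a(y)>0$ and put $\tau_a=\operatorname{ess\,sup}_b y(a,b)$. Mark each type $b$ resource independently with probability $y(a,b)/\tau_a$. Marked resources arrive at rate $\rho=x/\tau_a$. The last one before time $0$ arrives at time $-t$ and has type $b$ with probability
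$$e^{-\rho t}\,\frac{y(a,b)}{\tau_a}\,dt\,\mu(db).$$
Being last is a condition on later arrivals only. By the Mecke formula, this resource therefore sees a stationary list, conditionally on $(t,b)$. Using it in the supremum that defines $m$ gives
$$x\,\mathbb Em(a,0)\ge\int y(a,b)\big(R(a,b)-\bar v_b\big)\,\mu(db)-c\tau_a .$$
Integrate over $a$, and use $\bar v_b\ge0$ and $\int y\,d\lambda\le1$. □

*Proof of Theorem 3.* By (3), $ue^{-q_aT}\ge x_a(y)(u-\kappa)$. Substitute this in (5), apply Lemma 2, and use $\int x_a(y)\,d\lambda\le|\mu|$. This proves (1).

With $d$ resource types, $\Gamma(y)\le\sum_b\int y(a,b)\,\lambda(da)\le d$, which gives (a). For (b), a plan $y$ in the original market gives the plan $y/n$ in the scaled market, with reward $nr(y)$ and the same granularity. Divide (1) by $n$, let $n\to\infty$, and take the supremum over $y$. The reverse inequality holds because the scaled fluid optimum is $nr^*$. □

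*Proof of Theorem 6.* Put $\xi=e^{-q_aT}$, so that $U_a'(\xi)=-u$. Concavity gives
$$U_a(\xi)+u\xi\ \ge\ U_a(x_a(y))+u\,x_a(y).$$
If $x_a(y)=0$, the right side is read as zero. Otherwise $u$ is integrable by the proof of Lemma 2. Take expectations and note that $U_a(x_a(\bar y))\ge\mathbb EU_a(\xi)$ by Jensen's inequality. Integrating over $a$ and applying (5) and Lemma 2 completes the proof. □

*Proof of Corollary 1.* The assumptions make $g$ a points curve of slope $c$, and
$$0\le F'(\xi)-U_a'(\xi)\le\Big(1+B-\frac cq\log\frac1\xi\Big)_+ .$$
The last expression is nondecreasing in $\xi$, and its integral over $[0,1]$ is at most $q(1+B)^2/(2c)$. Thus $0\le F(x)-U_a(x)\le xq(1+B)^2/(2c)$. Apply Theorem 6 and $\int x_a(y)\,d\lambda\le|\mu|$. □

## B. Lower Bound for Online Policies

*Proof of Theorem 2.* Let $\theta=q\tau$ be small, and put $\delta=\sqrt{\theta/5}$ and $\alpha=\delta-\delta^2$. With independent standard exponentials $E_i$, consider the stationary chain
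$$X_{i}=\min\{1,\ X_{i-1}e^{-\alpha+\delta E_{i}}\}.$$
The process $-\log X_i$ is the waiting time in an M/D/1 queue with arrival rate $1/\delta$ and service time $\alpha$. For $j=1,2$, the Pollaczek–Khinchine formula (Asmussen, 2003) gives
$$\mathbb EX^j=\frac{\delta j}{j-(1-e^{-j\alpha})/\delta}\longrightarrow\frac2{2+j}\qquad(\delta\to0).$$
In particular, $\mathbb E[X(1-X)]\to1/6$.

Let $f(x)=x-\frac\delta4x(1-x)$. Since $24\sqrt5<60$, for small $\theta$ we have
$$\mathbb Ef(X)<\mathbb EX-\sqrt\theta/60.\tag{6}$$
We need two further properties of $f$.

First, $f$ is a positive combination of $x$ and $x^2$. For $j=1,2$ and small $\delta$,
$$\mathbb Ee^{j(-\alpha+\delta E_i)}=\frac{e^{-j\alpha}}{1-j\delta}=e^{(j+j^2/2)\delta^2+O(\delta^3)}\le e^\theta .$$
Hence $e^{-\theta i}f(X_i)$ is a nonnegative supermartingale.

Second, condition on the past of the chain and on $X_i\ge b$, where $b\in(0,1]$. By memorylessness, with probability at least $1/e$,
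$$X_i\ge\min(1,be^\delta)\ge b+\delta b(1-b).$$
Since $f'\ge3/4$ and $3/(4e)>1/4$,
$$\mathbb E[f(X_i)\mid\text{past},\,X_i\ge b]\ge f(b)+\tfrac{3}{4e}\,\delta b(1-b)\ge b.\tag{7}$$

Now take one recipient type, with arrival rate $\lambda$ and abandonment rate $q$, and fix a grid size $\eta>0$. At each time $i\tau$, for $i=1,\dots,N$, present a burst of resources with rewards $\eta,2\eta,\dots,\eta\lfloor X_i/\eta\rfloor$, in that order.

Consider a recipient who arrives at time $t$, and let $i$ be the first burst after its arrival. Condition on all recipient arrival times, the patience of the other recipients, and the policy's randomness. Let $J$ and $P$ be the burst and reward it would be assigned if it never abandoned. Then $J\ge i$ is a stopping time. The event $\{J=j,P=b\}$ is the intersection of $\{X_j\ge b\}$ with an event determined before burst $j$. By (7) and optional stopping, the recipient's expected reward is
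$$\mathbb E\big[Pe^{-q(J\tau-t)};\,J<\infty\big]\le\mathbb E\big[f(X_J)e^{-q(J\tau-t)};\,J<\infty\big]\le e^{-q(i\tau-t)}\,\mathbb Ef(X).$$
Put $\nu=\lambda(1-e^{-\theta})/q$. Summing over recipients, any online policy earns at most $\lambda/q+N\nu\,\mathbb Ef(X)$.

In hindsight, give the last resource of each burst to a recipient who arrived in the preceding interval of length $\tau$ and has not abandoned. Such a recipient exists with probability $1-e^{-\nu}$. After the deduction, this matching has expected value at least
$$N(1-e^{-\nu})\big(\mathbb EX-\eta-\sqrt\theta/60\big).$$
By (6), this exceeds the online bound when $\eta$ and $\lambda$ are small and $N$ is then taken large. The strict inequality holds on average over sequences, so for each policy it holds for some fixed sequence. □

## C. Guarantees for Lottery Allocation

*Proof of Proposition 1.* For an equilibrium, put $G_a=q_a+\int s(a,b)\sigma_b^{-1}\,d\mu$. Definition 3 and $x_a+z_a=1$ imply
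$$y=\frac{s}{G_a\sigma_b},\qquad z_a=\frac{q_a}{G_a},\qquad\int y\,d\lambda=1.\tag{8}$$
Take two equilibria, and distinguish the second by primes. In both settings of the proposition, $\log G$ and $\log\sigma$ are bounded. In the second setting this uses $\sigma_b\ge\int z_aq_a^{-1}d\lambda\ge(|\lambda|-|\mu|)/q$. Integrating over pairs with positive score,
$$\begin{aligned}
&\iint(y-y')\log\frac y{y'}\,d\lambda\,d\mu+\int(z-z')\log\frac z{z'}\,d\lambda\\
&\quad=\int(x+z-x'-z')\log\frac{G'}{G}\,d\lambda+\int\Big(\int(y-y')\,d\lambda\Big)\log\frac{\sigma'}{\sigma}\,d\mu=0 .
\end{aligned}$$
Both integrands in the first line are nonnegative, so $y=y'$.

For existence, define the increasing map
$$\Phi(\sigma)_b=\int\frac{s(a,b)}{q_a+\int s(a,b')\sigma_{b'}^{-1}\,\mu(db')}\,\lambda(da).$$
Starting from the constant $\bar s|\lambda|/q_{\min}$, its iterates decrease. Whenever $\Phi(\sigma)\le\sigma$, the function $s/(G_a\sigma_b)$ is a plan with $z_a=q_a/G_a$. It follows that
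$$\Phi(\sigma)\ge\int z_aq_a^{-1}\,d\lambda\ge(|\lambda|-|\mu|)/q.$$
The iterates are thus bounded away from zero. By dominated convergence their limit is a fixed point, which gives an equilibrium through (8). □

The stochastic list is a Markov process in which $a\in S$ departs at rate
$$G(a,S)=q_a+\int\frac{s(a,b)}{\sigma_b(S)}\,\mu(db)\ \in\ [q_{\min},\,q+|\mu|].$$
Write $S+a$ for the list with one more type $a$ recipient.

**Lemma 3** (Arrivals and Departures). *In stationarity,*
$$\int\mathbb E\log G(a,S+a)\,\lambda(da)\ \le\ \mathbb E\sum_{a\in S}G(a,S)\log G(a,S).$$

*Proof.* Consider an excursion $\emptyset=S_0,S_1,\dots,S_{2k}=\emptyset$ of the jump chain. It is specified by a pairing of its steps into the arrivals and departures of $k$ recipients, together with a type for each pair. Use as reference measure the counting measure on pairings times one copy of $\lambda$ for each pair.

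Let $Q(S)$ be the total jump rate from $S$. Let $G_j^{\rm in}$ and $G_j^{\rm out}$ be the departure rates of recipient $j$ just after its arrival and just before its departure. The excursion has density
$$\prod_{j=1}^kG_j^{\rm out}\Big/\prod_{i=0}^{2k-1}Q(S_i).$$
Reversing the steps preserves the reference measure and the denominator, and exchanges $G_j^{\rm in}$ with $G_j^{\rm out}$. Therefore $\mathbb E\prod_j(G_j^{\rm in}/G_j^{\rm out})=1$. Jensen's inequality gives
$$\mathbb E\sum_j\log G_j^{\rm in}\le\mathbb E\sum_j\log G_j^{\rm out}.$$
Both sums are integrable, since the list is dominated by an infinite-server queue. Divide by the mean cycle length and apply the renewal-reward theorem. □

*Proof of Theorem 4.* Use stars for the equilibrium quantities in (8). For a plan $y$, define
$$D(y)=\iint y\log\frac y{y^*}\,d\lambda\,d\mu+\int z\log\frac z{z^*}\,d\lambda .$$
A type $a$ recipient's outcome is either abandonment or a resource type. The quantity $D(y)$ integrates over $a$ the relative entropy between the laws of this outcome under $y$ and $y^*$, so $D(y)\ge0$. With $o_b=1-\int y\,d\lambda$, substituting (8) gives
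$$H(y^*)-H(y)=D(y)+\int o_b\log\sigma_b^*\,d\mu.\tag{9}$$
Hence $y^*$ maximizes $H$ over complete plans.

Given that $a$ departs from $S$, it abandons with probability $q_a/G(a,S)$ and receives type $b$ with $\mu$-density $s(a,b)/(G(a,S)\sigma_b(S))$. Its outcome law under $\bar y$ is a mixture of these laws. Departures occur at rate $\lambda(da)$, so convexity of relative entropy gives
$$D(\bar y)\le\mathbb E\sum_{a\in S}G(a,S)\log\frac{G_a^*}{G(a,S)}+\int\mathbb E\Big[\log\frac{\sigma_b^*}{\sigma_b(S)};\,S\ne\emptyset\Big]d\mu.\tag{10}$$
By Lemma 3, the first term is at most $\int\mathbb E\log\big(G_a^*/G(a,S+a)\big)\,d\lambda$.

Put $\tilde\sigma_b=\sigma_b(S)+\bar s$. By (8) and Jensen's inequality,
$$\log\frac{G(a,S+a)}{G_a^*}\ge\log\Big(z_a^*+\int y^*\frac{\sigma_b^*}{\tilde\sigma_b}\,d\mu\Big)\ge\int y^*\log\frac{\sigma_b^*}{\tilde\sigma_b}\,d\mu .$$
Since $y^*$ is complete, the first term of (10) is at most $\int\mathbb E\log(\tilde\sigma_b/\sigma_b^*)\,d\mu$.

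For $\bar y$ we have $o_b=\pi_0:=\mathbb P(S=\emptyset)$. Combining these bounds with (9) and $\sigma_b(S)\ge|S|$,
$$H(y^*)-H(\bar y)\le\int\mathbb E\Big[\log\frac{\tilde\sigma_b}{\sigma_b(S)};\,S\ne\emptyset\Big]d\mu+|\mu|\pi_0\log\bar s\le|\mu|\Delta .$$

Because $\sigma_b^*\ge(|\lambda|-|\mu|)/q\ge1$, Equation (9) also gives $D(\bar y)\le|\mu|\Delta$. Relative entropy dominates squared Hellinger distance, so
$$\iint(\sqrt{\bar y}-\sqrt{y^*})^2\,d\lambda\,d\mu\le|\mu|\Delta.$$
Also $\iint(\sqrt{\bar y}+\sqrt{y^*})^2\,d\lambda\,d\mu\le4|\mu|$. The Cauchy–Schwarz inequality now gives the discrepancy bound.

For the final claim, $\pi_k=\mathbb P(|S|=k)$ satisfies $4n\pi_{k-1}=(n+k)\pi_k$. Divide by $k$, sum over $k\ge1$, and use $1/k\le2/(k+1)$ to obtain
$$4n\,\mathbb E\frac1{|S|+1}\le2n\,\mathbb E\frac1{|S|+1}+1 .$$
Hence $\mathbb E[1/\max(|S|,1)]\le2\,\mathbb E[1/(|S|+1)]\le1/n$. Jensen's inequality gives $\Delta\le\log(1+\bar s/n)$. □

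## D. Worst-Case Losses

Here we prove Theorem 5.

*Proof of (a).* The first claim is Theorem 3(a). Without a minimum score, Lemmas 1 and 2 are unchanged. Expression (2) overstates a reward by at most $1$, and only when the top score is below $1$. The bound therefore increases by at most the probability that nobody on the list has waited $1/c\le1/4$.

Let $A$ count the recipients who arrive in $[-1,-1/4]$ and whose patience lasts until time $0$. Let $B$ count the resources in $[-1,0]$. These are independent Poisson variables with means $4n(e^{-1/4}-e^{-1})$ and $n$. The event in question implies $A\le B$. Chernoff's bound gives
$$\mathbb P(A\le B)\le\exp\big(-(\sqrt{\mathbb EA}-\sqrt{\mathbb EB})^2\big)\le e^{-n/13}.\qquad\square$$

*Proof of (b).* Take $d$ recipient types and $d$ resource types, each with rate $\nu=n/d\ge64$. The reward is $1$ when the indices agree and $0$ otherwise. Add recipients with zero reward at rate $3n$. Then $r^*=n$.

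Under any online policy, each of the $d$ queues stochastically dominates the birth-death chain with birth rate $\nu$ and death rate $\nu+k$ in state $k\ge1$. Let $\pi_0$ be the stationary probability that this chain is empty. By flow balance its mean is $\nu\pi_0$. Each of the $d$ types therefore abandons at rate at least $\nu\pi_0$, and the loss is at least $\pi_0$. Now
$$\frac1{\pi_0}=\sum_{k\ge0}\frac{\nu^k}{(\nu+1)\cdots(\nu+k)}=\nu\int_0^1(1-x)^{\nu-1}e^{\nu x}\,dx\le\nu\int_0^\infty e^{x-(\nu-1)x^2/2}\,dx.$$
The second equality follows by expanding $e^{\nu x}$, and the inequality uses $(1-x)e^x\le e^{-x^2/2}$. Completing the square gives, for $\nu\ge64$,
$$\frac1{\pi_0}\le\nu\,e^{1/(2\nu-2)}\Big(\frac1{\nu-1}+\sqrt{\frac{\pi}{2(\nu-1)}}\Big)\le1.41\sqrt\nu .$$
Thus $\pi_0\ge0.7/\sqrt\nu$. □

*Proof of (c).* For the upper bound, take $s=n^R$. Then $\Delta\le\log2$ and
$$H(y)=r(y)\log n-\iint y\log y\,d\lambda\,d\mu-\int z\log z\,d\lambda .$$
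Any plan can be completed without reducing its reward by adding $z_ao_b/\int z\,d\lambda$. A complete plan has $y(a,b)\le1/\mu_b$, where $\mu_b$ is the rate of type $b$. Hence
$$H(y)\ge r(y)\log n+\sum_b\mu_b\log\mu_b\ge r(y)\log n+n\log(n/d).$$
On the other hand, the inequalities $-y\log y\le y(\log(4n)-1)+1/(4n)$ and $-z\log z\le1-z$ give
$$H(\bar y)\le r(\bar y)\log n+n\log(4n)+n .$$
By Theorem 4, $(r^*-r(\bar y))\log n\le n\log(8ed)\le n\log(22d)$.

For the lower bound, let the score be $\varphi(R)>0$. Put $k=\lceil\log(8n)/\log d\rceil\ge2$ and $\delta=1/(2k)$. There are two cases.

Suppose first that $\varphi((i+1)\delta)\le d\,\varphi(i\delta)$ for some $0\le i<k$. Take $d$ equally frequent types on each side, with reward $(i+1)\delta$ when the indices agree and $i\delta$ otherwise. Then $r^*=n(i+1)\delta$. If type $j$ forms a fraction $f_j$ of the list, a type $j$ resource selects it with probability at most
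$$\frac{df_j}{df_j+1-f_j}.$$
This is concave in $f_j$, so its average over $j$ is at most $d/(2d-1)\le2/3$. The loss is at least $\delta/3=1/(6k)$.

Otherwise $\varphi(1/2)>d^k\varphi(0)\ge8n\,\varphi(0)$. Use the market of Example 1. Let $\beta$ be the probability that a low resource finds a special recipient waiting but goes to an ordinary one. Then
$$\beta\le\mathbb E|S|\,\frac{\varphi(0)}{\varphi(1/2)}\le\frac12.$$
Let $h$ and $l$ be the rates at which special recipients receive high and low resources. We have $h+l\le n/2$ and $h-l\le n\beta/2$. The reward rate is therefore
$$h+\tfrac l2=\tfrac34(h+l)+\tfrac14(h-l)\le\tfrac n2-\tfrac n8(1-\beta).\tag{11}$$
The loss is at least $1/16$.

In either case the loss is at least $1/(8k)\ge\log d/(16\log(8n))$. □

*Proof of (d).* Let the score be $\varphi(R)$. If $\varphi(1/2)$ is below the minimum score, a market in which all rewards equal $1/2$ has loss $1/2$. If it is not, and $\varphi(1/2)>\varphi(0)$, then Example 1 has $\beta=0$, and (11) gives loss at least $1/8$.

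It remains to treat $\varphi(1/2)\le\varphi(0)$. Take one resource type, recipients with reward $1/2$ at rate $n$, and recipients with reward $0$ at rate $3n$. Then $r^*=n/2$.

If the two scores are equal, allocation ignores types and the reward rate is at most $n/8$. Otherwise, reward is earned only when the zero-reward queue is empty. The stationary law of that queue satisfies $\pi_1/\pi_0=3n/(n+1)\ge1$, so $\pi_0\le1/2$ and the reward rate is at most $n/4$. In both cases the loss exceeds $1/8$. □

## References

AmaniHamedani, A., Aouad, A., Pollner, T., & Saberi, A. (2024). Improved approximations for stationary bipartite matching: Beyond probabilistic independence. *arXiv:2411.08218*.

Aouad, A., & Saritaç, Ö. (2022). Dynamic stochastic matching under limited time. *Operations Research*, *70*(4).

Arnosti, N., Niazadeh, R., Nuti, P., & Simon, F. (2026). Dynamic matching with abandonment: Optimal guarantees via static priority policies. *arXiv:2610.12991*.

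Ashlagi, I., Leshno, J. D., Qian, P., & Saberi, A. (2022). *Price discovery in waiting lists*. Working paper.

Asmussen, S. (2003). *Applied probability and queues* (2nd ed.). Springer.

Aveklouris, A., DeValve, L., & Ward, A. R. (2021). Matching impatient and heterogeneous demand and supply. *arXiv:2102.02710*.

Bertsimas, D., Farias, V. F., & Trichakis, N. (2013). Fairness, efficiency, and flexibility in organ allocation for kidney transplantation. *Operations Research*, *61*(1), 73–87.

Chen, Y., Kanoria, Y., Kumar, A., & Zhang, W. (2023). Feature-based dynamic matching. *ACM Conference on Economics and Computation*.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, *3*(1), 146–158.

Ding, Y., McCormick, S. T., & Nagarajan, M. (2021). A fluid model for one-sided bipartite matching queues with match-dependent rewards. *Operations Research*, *69*(4), 1256–1281.

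Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization*. Manuscript, MIT.

Kanoria, Y., & Qian, P. (2024). Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science*, *70*(8).

Kleinberg, R., Waggoner, B., & Weyl, E. G. (2016). Descending price optimally coordinates search. *ACM Conference on Economics and Computation*.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, *58*(3), 497–520.

Nazari, M., & Stolyar, A. L. (2019). Reward maximization in general dynamic matching systems. *Queueing Systems*, *91*, 143–170.

Neely, M. J. (2010). Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*.

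Neely, M. J. (2013). Delay-based network utility maximization. *IEEE/ACM Transactions on Networking*, *21*(1), 41–54.

Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, *95*, 040602.

Young, H. P. (1994). *Equity: In theory and practice*. Princeton University Press.
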